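# Stable, Fair, or Tractable: A Dichotomy for Multi-Agent Planning with Endogenous Transfers

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents who decide by consensus can stabilize a welfare-maximizing decision with voluntary, outcome-contingent transfers. When they plan in a discounted Markov decision process, the rule dividing the surplus is applied at every state, to continuation values that the rule itself determines. We classify all rules that are continuous, feasible, minimally rational, and covariant under changes of origin and of the common unit of utility. If a rule is *triangular*, meaning monotone one coordinate at a time in some basis, then every process has a unique equilibrium value and value iteration converges to it. For every other rule, at discount factors close enough to one, uniqueness and convergence can both fail, and computing an equilibrium to constant accuracy is PPAD-hard. A rule that selects strong Nash payoffs is triangular exactly when it follows a fixed hierarchy of two-sided settlements. Consequently, with three or more agents, every such rule that treats equals equally is PPAD-hard. We also refute a uniqueness conjecture for the statewise Harsanyi–Shapley value of stochastic games and show that computing it approximately is PPAD-complete.

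## 1 Introduction

Three freight companies run their trucks in a shared platoon. At each junction, the platoon leaves its standard route only if all three agree, and a company that wants a detour may pay the others to accept it. What the detour is worth depends on where it leads and on who will have to pay whom at later junctions. On a road network with cycles, there is no last junction from which to work backward.

Kavner [2026] studied a single decision of this kind. Agents promise one another payments contingent on the winning alternative and then vote under the consensus rule. He showed that a welfare maximizer can always be sustained in an individually rational strong Nash equilibrium (IR-SNE). His motivation was multi-agent planning, and he identified two obstacles to that application: there are exponentially many plans, and stable transfers need not be fair.

In this paper, we address these obstacles together. We represent plans by a Markov decision process and let agents contract and vote one step at a time. At each state, a fixed rule, such as Nash bargaining, divides the surplus. A welfare-maximizing plan is then easy to find, but the payments are defined by a fixed-point equation.

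We ask which rules make this equation determinate and tractable. We answer the question for a class that includes the standard bargaining rules, as well as values for general-sum games. The answer shows that stability, equal treatment, and uniqueness are incompatible once there are three agents.

### 1.1 Our Contributions

Our results concern *value rules*: one-shot solutions that are continuous, covariant, feasible, and minimally rational (Definition 2).

**A dichotomy for all value rules.** Theorem 1 shows that a rule yields a unique equilibrium in every process if and only if it is triangular. The same condition characterizes convergence of value iteration. Every other rule is PPAD-hard at a constant discount factor and constant accuracy, both depending on the rule. For Lipschitz, efficiently computable rules and a fixed discount factor near one, the approximation problem is therefore either polynomial-time solvable or PPAD-complete.

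**An impossibility for fair and stable transfers.** Theorem 2 identifies the triangular rules that select IR-SNE payoffs. They split the agents into two fixed blocs, settle between the blocs, and continue within them. With at least three agents, none treats equals equally. In particular, the Nash bargaining, proportional, Shapley, and nucleolus selections are all PPAD-complete.

**Values of stochastic games.** Chen et al. [2026] apply the Harsanyi–Shapley value at each state of a stochastic game, and conjecture a spectral condition that would make the result unique in every game. We give a six-state counterexample. The dichotomy then yields PPAD-completeness.

### 1.2 Related Work

Jackson and Wilkie [2005] showed that voluntary side payments need not produce efficiency. Positive results under other contracting protocols include those of Lazrak and Zhang [2025] for binary votes with irrevocable promises, and of Geffner et al. [2025] and Liu et al. [2026] for games. We use the deviations of Kavner [2026]. Our one-shot contracts adapt the truthful schedules of Bernheim and Whinston [1986], and their payoffs form a claims problem [O'Neill, 1982; Thomson, 2003].

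Applying a one-shot solution at every state goes back to Shapley [1953]. Littman and Szepesvári [1996] showed that nonexpansiveness suffices for convergence. For translation-covariant scalar maps, nonexpansiveness is equivalent to monotonicity [Crandall and Tartar, 1980]. Sodomka et al. [2013] obtained convergence for two agents with side payments by separating the sum and the difference of their utilities. The positive half of Theorem 1 extends these arguments. Its converse is our main contribution.

Zinkevich et al. [2005] showed that value iteration can fail in general-sum games. Daskalakis et al. [2023] and Jin et al. [2023] proved PPAD-hardness for stationary Nash and coarse correlated equilibria. These results concern particular solution concepts. Our reduction has to work for an arbitrary rule, given only that it is not triangular. It uses universal approximation [Leshno et al., 1993] and the Pure-Circuit problem [Deligkas et al., 2022].

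## 2 Preliminaries

**Model.** Fix agents $\mathcal N=\{1,\dots,n\}$ with $n\ge2$. For $z\in\mathbb R^n$ and $S\subseteq\mathcal N$, write $z_S=\sum_{i\in S}z_i$. Vector norms are sup norms, and $e_i$ is the $i$th unit vector. A one-shot problem has a finite set $\mathcal A$ of alternatives and a utility vector $u(a)\in\mathbb R^n$ for each $a\in\mathcal A$. Social welfare is $SW(a)=u(a)_{\mathcal N}$.

**Contracts and Voting.** Agent $i$ promises to pay agent $j$ an amount $c_{i\to j}(a)\ge0$ if $a$ wins. With net transfers $\tau$, her utility is $U_i(a)=u_i(a)+\tau_i(a)$. Under the *consensus rule*, an alternative wins if everyone votes for it. Otherwise a default $a^*\in\mathcal A$ wins.

**Coalitional Deviation.** A deviating coalition replaces its members' promises and chooses their votes. Each outsider keeps her promises and votes for an alternative that maximizes her new utility. Our results hold however outsiders break ties.

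**Definition 1 (IR-SNE).** A contract and a vote profile form a *strong Nash equilibrium* (SNE) if no deviation weakly benefits every member of the coalition and strictly benefits one. An SNE is an *IR-SNE* if nobody is worse off than under truthful voting without contracts.

**Value Rules.** A *format* is a finite set of alternatives, possibly with further structure. In consensus problems, the structure is the default. In normal-form games, it is the decomposition into action profiles. A rule is defined on some family of formats that includes a one-element format.

**Definition 2 (Value Rule).** A *value rule* assigns a vector $\Phi(u)\in\mathbb R^n$ to every problem on its formats, with the following properties.

1. *Continuity:* $\Phi$ is continuous on each format.
2. *Covariance:* $\Phi(\lambda u+z)=\lambda\Phi(u)+z$ for all $\lambda>0$ and $z\in\mathbb R^n$.
3. *Feasibility:* $\Phi(u)_{\mathcal N}\le\max_a SW(a)$.
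4. *Minimal rationality:* $\Phi_i(u)\ge\min_a u_i(a)$ for all $i$.

A value rule is *stable* if it is defined on all consensus problems and always returns the payoff of an IR-SNE. It *treats equals equally* if $u_i=u_j$ implies $\Phi_i(u)=\Phi_j(u)$. It is *regular* if it has one Lipschitz constant for all formats and can be evaluated to any number of bits in polynomial time.

**Planning.** A *process* has finitely many states and a discount factor $\gamma\in[0,1)$. State $s$ has a format $\mathcal A(s)$, rewards $r(s,a)\in\mathbb R^n$, and transition probabilities $p(\cdot\mid s,a)$. Given values $V(s)\in\mathbb R^n$, the problem faced at $s$ is
$$Q^V(s)(a)=r(s,a)+\gamma\sum_{s'}p(s'\mid s,a)\,V(s').$$

**Definition 3 ($\Phi$-Equilibrium).** Let $(TV)(s)=\Phi(Q^V(s))$. A *$\Phi$-equilibrium* is a fixed point of $T$. An *$\varepsilon$-equilibrium* satisfies $\|TV-V\|\le\varepsilon$. *Value iteration* is the sequence $V^{t+1}=TV^t$.

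Equilibria always exist. To see this, put
$$\kappa(z)=\max\{z_{\mathcal N},-z_1,\dots,-z_n\}.$$
This function is subadditive and positively homogeneous, and $\|z\|/n\le\kappa(z)\le n\|z\|$. Properties 3 and 4 give
$$\kappa(\Phi(u))\le\max_a\kappa(u(a)).\tag{1}$$
For all large $R$, the map $T$ therefore preserves $\{V:\kappa(V(s))\le R\text{ for all }s\}$, and Brouwer's theorem applies.

## 3 Main Results

We first connect $\Phi$-equilibria to coalitional stability. We then prove the dichotomy and apply it. Complete proofs are in Appendix A.

### 3.1 Stable Payoffs and Stable Plans

Kavner [2026] describes equilibrium contracts. We need a description of equilibrium payoffs, which we prove directly.

**Lemma 1.** *A vector $x$ is the payoff of an SNE if and only if*
$$x_{\mathcal N}=\max_a SW(a),\qquad u_i(a^*)\le x_i\le\max_a u_i(a)\quad\text{for all }i.\tag{2}$$
*Every such $x$ is the payoff of an IR-SNE from which no deviation gives a coalition $S$ more than $x_S$ in total.*

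*Proof sketch.* Each agent promises away everything she would obtain above $x_i$. She can still secure $x_i$ at her favorite alternative, so nobody can buy her vote for less. ∎

In a process with consensus formats, a *stationary profile* prescribes a one-period contract and votes at each state. Let $V$ be its expected discounted payoff. In each period, a coalition may conform or deviate, using any history-dependent strategy with bounded payments. When it deviates, outsiders keep their promises and vote truthfully for $Q^V(s)$ plus the new transfers. The profile is a *stationary SNE* if no such strategy, from any state, weakly benefits all members and strictly benefits one.

**Proposition 1 (Stable Plans).** *$V$ is the payoff of a stationary SNE if and only if, at every state $s$, the vector $V(s)$ satisfies (2) for $u=Q^V(s)$. Every stationary SNE maximizes discounted welfare. In particular, if $\Phi$ is stable, every $\Phi$-equilibrium is the payoff of a stationary SNE.*

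Condition (2) divides the surplus $\sigma=\max_aSW(a)-SW(a^*)$ among claims $d_i=\max_a u_i(a)-u_i(a^*)$. Thus $x=u(a^*)+y$, where $0\le y\le d$ and $y_{\mathcal N}=\sigma$. The following classical divisions [Thomson, 2003] all give regular stable rules.

- *Priority* pays claims in a fixed order until $\sigma$ is exhausted.
- *Nash bargaining* sets $y_i=\min\{d_i,\lambda\}$ for a common $\lambda$.
- The *proportional rule* makes $y$ proportional to $d$.
- The *Shapley rule* averages the priority rule over all orders.
- The *nucleolus* is given by the Talmud rule.

**Example 1.** Take three agents, Nash bargaining, and $\gamma=1/2$. The states are $(k,\omega)$ with $k\in\mathbb Z_3$ and $\omega=\pm1$. At $(k,\omega)$, list the agents in the order $k,k+1,k+2$. The default has reward $(-4,-1,0)$ and leads to $(k+2,-\omega)$. The other alternative $b$ has reward $(2,0,-2)$ and leads to $(k+1,-\omega)$.

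For $|t|\le2/3$, let $V(k,\omega)=w\,(2,-1,-1)$ with $w=\omega t$. At this state,
$$Q^V(b)=\left(2+\tfrac w2,\,-w,\,-2+\tfrac w2\right),\qquad Q^V(a^*)=\left(-4+\tfrac w2,\,-1+\tfrac w2,\,-w\right).$$
The surplus is $5$ and the claims are $(6,\,1-\tfrac32w,\,0)$. Nash bargaining pays the second claim in full and returns $(2w,-w,-w)$. Hence there is a continuum of equilibria, all following the same plan with different payments.

### 3.2 A Dichotomy for Value Rules

**Definition 4 (Triangular Rule).** A value rule is *triangular* if there is a basis $\mu_1,\dots,\mu_n$ of linear functionals on $\mathbb R^n$ with the following property for every $k$. If two problems on the same format satisfy
$$\mu_l(u(a))=\mu_l(u'(a))\ \text{ for }l<k,\qquad \mu_k(u(a))\le\mu_k(u'(a))$$
at every $a$, then $\mu_k(\Phi(u))\le\mu_k(\Phi(u'))$.

To analyze an arbitrary rule, we ask what a small process can compute with it. A *gadget* is a finite acyclic process with a root. Its transitions may also lead to numbered *ports* or to a *sink* of value $0$. Given port values $z^1,\dots,z^k\in\mathbb R^n$, backward induction with $\Phi$ and discount factor $1$ gives the root a value $G(z^1,\dots,z^k)$.

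Let $\mathcal C$ be the closure of these *gadget maps* under uniform convergence on compact sets. Let $\mathcal G$ be the set of linear maps $\mathbb R^n\to\mathbb R^n$ in $\mathcal C$.

**Lemma 2.** *The class $\mathcal C$ contains $\Phi$, the constants, and the maps $(z^1,\dots,z^k)\mapsto z^l$. It is closed under composition, convex combination, addition of constants, and mollification. The set $\mathcal G$ is closed and convex, contains $0$ and $I$, and is closed under products and under $X\mapsto I-X$. It contains every derivative of every smooth one-port map in $\mathcal C$.*

The two cases of the dichotomy are separated by the trace.

**Lemma 3.** *If the trace is bounded on $\mathcal G$, then $\Phi$ is triangular.*

*Proof sketch.* Every element of $\mathcal G$ has its spectrum in $[0,1]$. Since $I/2$ is interior to $\mathcal G$ within its span, every element of that span has real spectrum. Such an algebra can be triangularized. ∎

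**Lemma 4.** *If the trace is unbounded on $\mathcal G$, then there are a vector $v$ and a linear functional $\ell$ with $\ell(v)=1$ such that*
$$(z,z')\mapsto h(\ell(z),\ell(z'))\,v$$
*belongs to $\mathcal C$ for every continuous $h:\mathbb R^2\to\mathbb R$.*

*Proof sketch.* Gadgets can amplify some subspace by an arbitrary real factor. By (1), each amplifier is eventually nonlinear. A rigidity argument shows that a smallest such subspace is a line. On that line we have arbitrary weights and a nonlinear activation, which suffice for universal approximation. ∎

**Theorem 1 (Dichotomy).** *Fix $n$ and a value rule $\Phi$.*

**(a)** *If $\Phi$ is triangular, every process has exactly one $\Phi$-equilibrium, and value iteration converges to it from every start. If $\Phi$ is also regular, an $\varepsilon$-equilibrium can be computed in time polynomial in the input size, $1/(1-\gamma)$, and $\log(1/\varepsilon)$.*

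**(b)** *If $\Phi$ is not triangular, there is $\gamma_0<1$ such that the following hold at every rational discount factor $\gamma\in[\gamma_0,1)$.*

1. *Some process has at least two $\Phi$-equilibria.*
2. *On some process, value iteration from zero does not converge.*
3. *For some constant $\varepsilon>0$, finding an $\varepsilon$-equilibrium is PPAD-hard, even with rewards and formats drawn from a fixed finite list. If $\Phi$ is regular, the problem is PPAD-complete.*

*Proof sketch.* For (a), the coordinates $\mu_k$ contract one after another. For (b), Lemmas 3 and 4 provide logic gates that work on bounded inputs. We follow each gate by a gadget that preserves the two truth values and shrinks large signals. Every equilibrium then lies in the region where the gates work. ∎

### 3.3 Stability and Fairness

Stability forces the basis in Definition 4 to consist of coalition totals.

**Definition 5 (Hierarchical Rule).** Start with the partition $\{\mathcal N\}$. For $k=1,\dots,n-1$, split one block into two nonempty parts and call one of them $S_k$. A rule is *hierarchical* if, for some such sequence, it is triangular in the basis $z_{\mathcal N},z_{S_1},\dots,z_{S_{n-1}}$.

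For example, the priority rule is hierarchical with $S_k=\{k\}$.

**Theorem 2 (Characterization of Stable Triangular Rules).** *A stable value rule is triangular if and only if it is hierarchical. If $n\ge3$, no such rule treats equals equally.*

*Proof sketch.* Consider two alternatives. If nobody loses from leaving the default, stability forbids net payments at the winner. Anyone who does lose must be compensated exactly. These two requirements force each successive functional to split a single block. ∎

**Corollary 1.** *For $n\ge3$, every stable value rule that treats equals equally satisfies Theorem 1(b). For the Nash bargaining, proportional, Shapley, and nucleolus rules, finding an $\varepsilon$-equilibrium is PPAD-complete at suitable constants $\gamma$ and $\varepsilon$.*

Each hypothesis is needed. The priority rule is stable and triangular. The equal split $\Phi_i=u_i(a^*)+\sigma/n$ treats equals equally and is triangular in the basis $z_{\mathcal N},z_2-z_1,\dots,z_n-z_1$, but it violates the upper bound in (2). With two agents, Nash bargaining gives agent 1 the median of
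$$\min_a\left[u_1(a)+\max_bSW(b)-SW(a)\right],\qquad u_1(a^*)+\sigma/2,\qquad\max_a u_1(a).$$
This is monotone in $u_1$ when $SW$ is fixed, so the rule is triangular.

### 3.4 Values of General Stochastic Games

In a normal-form game, let $D(S)$ be the value of the zero-sum game in which $S$ maximizes $u(a)_S-u(a)_{\mathcal N\setminus S}$ against its complement. Both sides may correlate their actions. The *Harsanyi–Shapley value* is the Shapley value of $S\mapsto(D(S)+D(\mathcal N))/2$ [Kohlberg and Neyman, 2021]. For this rule, $\Phi$-equilibria are the *Coco-S values* of Chen et al. [2026].

**Proposition 2.** *For every $n\ge3$, there is a six-state stochastic game with $\gamma=3/4$ and a continuum of Coco-S values. Finding an $\varepsilon$-equilibrium for the Harsanyi–Shapley rule is PPAD-complete at suitable constants $\gamma$ and $\varepsilon$.*

## 4 Discussion

In this paper, we determined which value rules can be applied state by state with a unique result. The classification has a practical use: a single process with two equilibria proves that a rule is PPAD-hard. We close with three comments.

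First, fairness can be recovered in expectation. Drawing a priority order once, at the start, is symmetric, stable, and tractable at every fixed discount factor. Drawing a fresh order in every period gives the Shapley rule, which is PPAD-complete.

Second, our constants come from compactness and are not explicit. Some threshold on the discount factor is necessary, since an $L$-Lipschitz rule gives a contraction when $\gamma<1/L$. We do not know the exact threshold for Nash bargaining.

Finally, we assume known rewards and stationary profiles, and we retain Kavner's assumption that outsiders vote truthfully. History-dependent settlements and discontinuous rules lie outside the classification.

## Appendix A: Complete Proofs

### A.1 Full Proof of Lemmas

#### Proof of Lemma 1

**Step 1 (necessity).** A coalition can share a gain through internal payments, which do not affect outsiders. It therefore suffices to raise the coalition's total.

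Let $b$ be the winner. If $b$ does not maximize welfare, the grand coalition gains by voting for an alternative that does. If $x_i<u_i(a^*)$, agent $i$ gains by withdrawing her promises and voting for $a^*$.

Suppose $x_j>t>\max_a u_j(a)$. The coalition $\mathcal N\setminus\{j\}$ withdraws all its promises and offers $j$, at $b$ only, the positive amount that brings $U_j(b)$ to $t$. At every other alternative, $U_j(a)\le u_j(a)<t$, so $j$ votes for $b$. By also voting for $b$, the coalition gains $x_j-t$.

**Step 2 (sufficiency).** Let $x$ satisfy (2). Set $\alpha_i(a)=(u_i(a)-x_i)^+$ and $\beta_i(a)=(x_i-u_i(a))^+$. Then $\alpha(a)_{\mathcal N}\le\beta(a)_{\mathcal N}$, with equality when $a$ maximizes welfare. Define
$$c_{i\to j}(a)=\frac{\alpha_i(a)\,\beta_j(a)}{\beta(a)_{\mathcal N}},$$
reading $0/0$ as $0$. Agent $i$ pays $\alpha_i(a)$ in total. Moreover $U(a)\le x$, with equality at every welfare maximizer. Let everyone vote for the same welfare maximizer.

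Consider a deviation by $S$. No outsider has promised anything at $a^*$. If $a^*$ wins, $S$ therefore gets at most $u(a^*)_S\le x_S$.

An outsider $j$ has new utility at least $\min\{u_j(a),x_j\}$ at each $a$, so her best alternative gives her at least $x_j$. If some $a\ne a^*$ wins, all outsiders voted for it. Then $S$ gets at most $SW(a)-x_{\mathcal N\setminus S}\le x_S$.

Finally, the truthful winner without contracts is either $a^*$ or a unanimous favorite $b$. In the latter case, (2) forces $x=u(b)$. So the equilibrium is individually rational. ∎

#### Proof of Lemma 2

On a one-element format, feasibility and minimal rationality force $\Phi(u)=u(a)$. States with one alternative therefore implement constants, copies of a port, addition of constants, and convex combinations. A single state implements $\Phi$. Attaching roots to ports implements composition. These closure properties pass to locally uniform limits.

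A mollification of $G$ is a map $z\mapsto\int G(z+y)\rho(y)\,dy$, where $\rho$ is a smooth, compactly supported probability density. It is a locally uniform limit of convex combinations of translates of $G$, so it lies in $\mathcal C$.

Covariance gives two more operations on a one-port gadget. Dividing its rewards by $\lambda>0$ gives $z\mapsto G(\lambda z)/\lambda$. Turning its sink into a second port gives $(z,z')\mapsto G(z-z')+z'$. Both operations pass to limits.

Applying the second operation to $X\in\mathcal G$ and setting $z=0$ gives $I-X\in\mathcal G$. For smooth $G\in\mathcal C$, the first shows that $y\mapsto(G(z+\lambda y)-G(z))/\lambda$ lies in $\mathcal C$. Letting $\lambda\to0$ gives $DG(z)\in\mathcal G$. The remaining properties of $\mathcal G$ are inherited from $\mathcal C$. ∎

In the next two proofs, $\mathfrak A$ is the linear span of $\mathcal G$. It is an algebra containing $I$.

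#### Proof of Lemma 3

**Step 1 (spectra).** Suppose $X\in\mathcal G$ has an eigenvalue $\lambda\notin[0,1]$. If $|\lambda|>1$, put $Y=X$. Otherwise $\lambda$ is negative or nonreal, so some power $\lambda^p$ has negative real part, and we put $Y=I-X^p$.

In both cases, $Y\in\mathcal G$ has an eigenvalue of modulus greater than $1$. If $\lambda_1,\dots,\lambda_n$ are its eigenvalues, then
$$\sum_{q\ge0}\operatorname{tr}(Y^q)\,x^q=\sum_j\frac1{1-\lambda_jx}$$
has a pole in the open unit disc. So the traces of the maps $Y^q\in\mathcal G$ are unbounded, a contradiction. Every element of $\mathcal G$ thus has its spectrum in $[0,1]$.

**Step 2 (triangularization).** The convex set $\mathcal G$ contains $0$ and spans $\mathfrak A$, so it has an interior point $X$ relative to $\mathfrak A$. Then $I-X$ and the midpoint $I/2$ are also interior. For any $Y\in\mathfrak A$, we have $I/2+tY\in\mathcal G$ for small $t>0$. Hence $Y$ has real spectrum.

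Take a maximal chain $\mathbb R^n=L_0\supset L_1\supset\dots\supset0$ of $\mathfrak A$-invariant subspaces. By the theorems of Wedderburn and Frobenius [Lam, 2001], $\mathfrak A$ acts on each successive quotient as the full matrix algebra $M_q(\mathbb D)$ acts on $\mathbb D^q$, where $\mathbb D\in\{\mathbb R,\mathbb C,\mathbb H\}$. Unless $q=1$ and $\mathbb D=\mathbb R$, that algebra has an element with a nonreal eigenvalue. So all the quotients have dimension one. Choose $\mu_k$ with $L_k=L_{k-1}\cap\ker\mu_k$.

**Step 3 (integration).** For $X\in\mathcal G$ and $z\in L_{k-1}$, we have $\mu_k(Xz)=\chi\,\mu_k(z)$, where $\chi\ge0$ is an eigenvalue of $X$.

Let $\tilde\Phi$ be a mollification of $\Phi$ on some format. Its partial derivative with respect to each vector $u(a)$ lies in $\mathcal G$, by Lemma 2. If $u$ and $u'$ are as in Definition 4, then $\mu_k\circ\tilde\Phi$ is nondecreasing along the segment from $u$ to $u'$. Shrinking the mollifier gives $\mu_k(\Phi(u))\le\mu_k(\Phi(u'))$. ∎

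#### Proof of Lemma 4

**Step 1 (amplifiers).** Let $\mathcal I=\{X:tX\in\mathcal G\text{ for all }t\in\mathbb R\}$. The set $\mathcal G$ is closed, convex, centrally symmetric, and contains $0$. Its recession cone is therefore the subspace $\mathcal I$, and $\mathcal G$ is the sum of $\mathcal I$ and a compact set. Since the trace is unbounded, some element of $\mathcal I$ has nonzero trace and so is not nilpotent.

Because $\mathcal G$ is closed under products, $\mathcal I$ is a two-sided ideal of $\mathfrak A$. For non-nilpotent $Y$, the projection onto $\operatorname{im}Y^n$ along $\ker Y^n$ is nonzero and is a polynomial in $Y$ without constant term. Hence $\mathcal I$ contains a nonzero idempotent. Choose one, $E$, of least rank, and let $W=\operatorname{im}E$.

**Step 2 (nonlinearity).** We claim that for every nonzero $w\in W$, there is a smooth $G\in\mathcal C$ of at most linear growth such that $t\mapsto EG(tw)$ is not affine.

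For any $M>0$, we have $ME\in\mathcal G$. Approximate $ME$ by a gadget map and mollify it slightly. This gives a smooth $G\in\mathcal C$ with
$$\|EG(w)-EG(0)\|\ge M\|w\|/2.$$
Applying (1) along the gadget gives $\kappa(G(z))\le c+\kappa(z)$ for some constant $c$. Such a bound survives mollification because $\kappa$ is convex and subadditive.

If $EG(tw)$ were affine in $t$, letting $t\to\infty$ would bound the norm of its slope by $n\|E\|\kappa(w)$. This bound does not depend on $M$, so a large $M$ proves the claim.

**Step 3 ($W$ is a line).** Regard $\mathfrak B=E\mathfrak AE\subseteq\mathcal I$ as an algebra of operators on $W$. For any $G$ from Step 2, the map $F=EG|_W:W\to W$ has all its derivatives in $\mathfrak B$.

Every non-nilpotent $Y\in\mathfrak B$ is invertible on $W$, since otherwise the projection in Step 1 would have smaller rank than $E$. A finite-dimensional algebra whose elements are all nilpotent or invertible is local: its noninvertible elements form a nilpotent ideal $\mathfrak R$ [Lam, 2001, §§4 and 19]. We rule out two cases.

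*Case 1: $\mathfrak R\ne0$.* Let $W_1=\mathfrak RW$, a proper $\mathfrak B$-invariant subspace of $W$. Choose $w\ne0$ in the last nonzero subspace of the sequence $\mathfrak RW,\mathfrak R^2W,\dots$. Then $w\in W_1$ and $\mathfrak Rw=0$. Take $F$ for this $w$.

Every derivative of $F$ preserves $W_1$, so $F(z+tw)-F(z)\in W_1$ for all $z\in W$. Differentiating at $z=0$ shows that $DF(tw)-DF(0)$ maps $W$ into $W_1$. This operator is not invertible, so it lies in $\mathfrak R$ and annihilates $w$. Thus $F(tw)$ is affine in $t$, contradicting Step 2.

*Case 2: $\mathfrak R=0$ and $\dim W=q\ge2$.* Now $\mathfrak B$ has no element of rank one. Identify $W$ with $\mathbb R^q$, and take any $F$ from Step 2. Let $\mathfrak B^\perp$ be the orthogonal complement of $\mathfrak B$ under the entrywise inner product. For each $Y\in\mathfrak B^\perp$,
$$\sum_{i,j}Y_{ij}\,\partial_jF_i=0.$$
Since $F$ has at most linear growth, it is a tempered distribution. Its Fourier transform satisfies $(Y\xi)\cdot\widehat F=0$.

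For each real $\xi\ne0$, the vectors $Y\xi$ with $Y\in\mathfrak B^\perp$ span $\mathbb R^q$. Otherwise a nonzero $y$ orthogonal to all of them would give the rank-one element $y\xi^\top\in\mathfrak B$. So, near $\xi$, some $q$ of these vectors form a smooth invertible matrix that annihilates $\widehat F$.

Hence $\widehat F$ is supported at the origin, and $F$ is a polynomial map. Linear growth makes it affine, again contradicting Step 2.

It follows that $\dim W=1$. Write $Ez=\ell(z)v$, where $\ell(v)=1$.

**Step 4 (universality).** Take $G$ from Step 2 with $w=v$, and put $\psi(t)=\ell(G(tv))$. This function is not affine and has at most linear growth, so it is not a polynomial. For all real $\alpha,\beta,\beta',\theta$,
$$\alpha\,\psi\big(\beta\ell(z)+\beta'\ell(z')+\theta\big)\,v=\alpha E\,G\Big(\tfrac12(2\beta E)z+\tfrac12(2\beta'E)z'+\theta v\Big).$$
The right side belongs to $\mathcal C$. Since $\alpha$ is arbitrary, averaging gives all finite sums of such maps.

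Leshno et al. [1993] prove that, for continuous nonpolynomial $\psi$, the functions $\psi(\beta t+\beta't'+\theta)$ span a dense subspace of $C(\mathbb R^2)$ under uniform convergence on compact sets. The lemma follows. ∎

### A.2 Full Proof of Theorems

#### Proof of Theorem 1(a)

For two value functions $V,V'$, let $\Delta_k=\max_s|\mu_k(V(s)-V'(s))|$. Fix a state $s$, and put $u=Q^V(s)$ and $u'=Q^{V'}(s)$. Let $\hat u$ agree with $u$ in the coordinates $\mu_l$ for $l<k$, and with $u'$ in the others.

Compare $\hat u$ with $u$ shifted by $\pm\gamma\Delta_k$ in coordinate $\mu_k$. Triangularity and covariance give
$$|\mu_k(\Phi(u)-\Phi(\hat u))|\le\gamma\Delta_k.$$
Also $\|\hat u-u'\|=O(\max_{l<k}\Delta_l)$, where the empty maximum is $0$.

Let $V$ be an equilibrium and let $V'=V^t$ be the $t$th iterate from any start. The iterates are bounded by (1), and $\Phi$ is uniformly continuous on bounded sets. If $\Delta_l^t\to0$ for all $l<k$, then $\Delta_k^{t+1}\le\gamma\Delta_k^t+o(1)$, so $\Delta_k^t\to0$. By induction on $k$, we get $V^t\to V$. Starting from any other equilibrium shows uniqueness.

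If $\Phi$ is regular, the same comparison bounds the $k$th distance between $TV$ and $TV'$ by $\gamma\Delta_k+K\max_{l<k}\Delta_l$, where $K\ge1$ depends only on $\Phi$. Put $\theta=(1-\gamma)/(2K)$. Then $T$ contracts the norm $\max_k\theta^k\Delta_k$ by the factor $(1+\gamma)/2$.

For rewards of norm at most $R$, it thus suffices to run
$$O\left(\frac1{1-\gamma}\log\frac{2+R/\varepsilon}{1-\gamma}\right)$$
iterations. Contraction also allows each iterate to be rounded to polynomially many bits. ∎

#### Proof of Theorem 1(b)

By Lemmas 3 and 4, there are $v$ and $\ell$ as in Lemma 4.

We reduce from Pure-Circuit, which is PPAD-complete [Deligkas et al., 2022]. An instance is a circuit, possibly cyclic, in which every variable is the output of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ subject to two kinds of gate.

- NOR has two inputs and one output. If both inputs are $0$, the output is $1$. If either input is $1$, the output is $0$.
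- PURIFY has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

**Step 1 (encoding).** For $b\in\{0,1\}$, choose a compact box $Z_b$ with rational corners that contains $bv$ in its interior and on which $|\ell-b|\le1/10$. Choose $\eta>0$ so that each $Z_b$ contains the closed $\eta$-ball around $bv$.

Let $[t]$ denote $t$ truncated to $[0,1]$, and define
$$h_1(t)=[4t-1],\qquad h_2(t)=[4t-2],\qquad h_3(t,t')=(1-h_2(t))(1-h_2(t')).$$
On $\ell(Z_b)$, both $h_1$ and $h_2$ equal $b$. For every real $t$, either $h_1(t)=1$ or $h_2(t)=0$. Thus $(h_1,h_2)$ implements PURIFY and $h_3$ implements NOR.

**Step 2 (perturbations).** Gadget maps depend continuously on their data, so we may choose approximating gadgets with rational data. By inserting zero-reward states with one alternative, we may also make them *layered*: all paths from the root to a port have the same length, and no path to the sink is longer.

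A *$\delta$-evaluation* of a gadget is a backward induction with three changes. The discount factor lies in $[1-\delta,1]$, the sink has a value of norm at most $\delta$, and an error of norm at most $\delta$ is added at each state. We always take $\delta\le1/n$.

By (1), each state then increases $\kappa$ by at most one plus the largest $\kappa$-value of a reward. So each gadget $G$ has a constant $c_G$ such that all its $\delta$-evaluations satisfy
$$\kappa(\text{output})\le c_G+\max_l\kappa(z^l).\tag{3}$$

**Step 3 (shrinking large signals).** Choose a gadget $B$ within $\eta$ of $z\mapsto2h_2(\ell(z))v$ on $Z_0\cup Z_1$. Form $C$ by adding a zero-reward root that moves to $B$ or to the sink, each with probability $1/2$. Then $C=B/2$ maps $Z_b$ into the $\eta/2$-ball around $bv$.

Choose $c_0\ge c_B+3$ with $\kappa\le c_0$ on $Z_0\cup Z_1$. By (3), every $\delta$-evaluation of $C$ satisfies $\kappa(\text{output})\le(c_0+\kappa(z))/2$. For the $p$-fold composition $C^p$, this gives
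$$\kappa(\text{output})\le c_0+2^{-p}\kappa(z).$$
Put $R=c_0+1$ and $\Omega=\{z:\kappa(z)\le R\}$. This compact set does not depend on $p$.

**Step 4 (gates).** For $j=1,2,3$, choose a gadget $G_j$ that is within $\eta$ of $h_j(\ell(\cdot))v$ whenever its inputs lie in $\Omega$. Here $\ell$ is applied to each input. Let $c=\max_jc_{G_j}$, choose $p\ge1$ with $2^{-p}(c+R)\le1/2$, and set $\Gamma_j=C^p\circ G_j$.

If the inputs lie in $\Omega$ and $h_j$ takes the value $b\in\{0,1\}$ on them, then $\Gamma_j$ is within $\eta/2$ of $bv$. By uniform continuity, there is a rational $\delta\in(0,1/n]$ such that every $\delta$-evaluation on inputs in $\Omega$ is within $\eta/2$ of the exact one. Its output then lies in $Z_b$.

Put $\gamma_0=1-\delta$. Given $\gamma\in[\gamma_0,1)$, put $\varepsilon=\delta(1-\gamma)$.

**Step 5 (hardness).** For each circuit variable, take a copy of the appropriate $\Gamma_j$. Identify its ports with the roots of the input variables of its gate. Make the sink an absorbing state with zero reward. The process has size polynomial in that of the circuit.

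In any $\varepsilon$-equilibrium, the sink has a value of norm at most $\varepsilon/(1-\gamma)=\delta$. So each copy undergoes a $\delta$-evaluation. Let $\Lambda$ be the largest $\kappa$-value at a root. Then
$$\Lambda\le c_0+2^{-p}(c+\Lambda)\le R-\tfrac12+2^{-p}(\Lambda-R),$$
which forces $\Lambda\le R$. All root values therefore lie in $\Omega$.

Assign $b$ to a variable whose root value lies in $Z_b$, and $\bot$ to the others. By Steps 1 and 4, every gate is satisfied. This proves hardness.

For regular $\Phi$, the map $T$ is a Lipschitz, polynomial-time computable self-map of an explicit polytope. Finding an approximate fixed point of such a map is in PPAD [Etessami and Yannakakis, 2010].

**Step 6 (multiplicity and oscillation).** Identify the port of $\Gamma_2$ with its own root. Evaluated with discount factor $\gamma$, the gadget maps each of the disjoint boxes $Z_0$ and $Z_1$ continuously into itself. Brouwer's theorem gives a fixed point in each. Backward induction extends both to $\Phi$-equilibria.

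Next, identify both ports of $\Gamma_3$ with its own root, and let $m$ be the common length of its root-to-port paths. Under value iteration from zero, the sink keeps the value $0$. Since the gadget is layered, $m$ iterations apply the discounted gadget once to the root value. That value starts in $Z_0$ and then alternates between $Z_1$ and $Z_0$ at times $m,2m,\dots$. Hence it does not converge. ∎

#### Proof of Theorem 2

Hierarchical rules are triangular by definition. Conversely, let $\Phi$ be stable and triangular.

**Step 1 (a chain of subspaces).** Put $H_0=\{z:z_{\mathcal N}=0\}$. If two problems differ by vectors in $H_0$, their values do too, by (2). By triangularity, the same holds for each subspace $\bigcap_{l\le k}\ker\mu_l$.

Intersect these subspaces with $H_0$ and delete the repetition. We obtain $H_0\supset H_1\supset\dots\supset H_{n-1}=0$, where $H_k=H_{k-1}\cap\ker\nu_k$ and each $\nu_k$ is one of the $\mu_l$. This chain has the following property.

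(M) If every vector $u'(a)-u(a)$ lies in $H_{k-1}$ and has $\nu_k\ge0$, then so does $\Phi(u')-\Phi(u)$.

**Step 2 (each functional splits one block).** Assume inductively that
$$H_{k-1}=\{z:z_B=0\text{ for all }B\in\Pi\},$$
where the partition $\Pi$ was obtained by $k-1$ splits.

Write $\varphi(g)$ for the value of the two-alternative problem with $u(a^*)=0$ and $u(b)=g$. When $g_{\mathcal N}\ge0$, stability gives $0\le\varphi(g)\le g^+$ and $\varphi(g)_{\mathcal N}=g_{\mathcal N}$. Consider the product of simplices
$$P=\{g\ge0:g_B=1\text{ for all }B\in\Pi\}.$$
The map $\varphi$ is the identity on $P$. For $g$ in the affine hull of $P$, property (M) shows that $\varphi(g)\in P$ and that $\nu_k(\varphi(g))$ depends only on $\nu_k(g)$. Therefore
$$\nu_k(\varphi(g))=\nu_k(g)\quad\text{whenever }\nu_k(g)\in\nu_k(P).\tag{4}$$

Suppose a vertex $y$ of $P$ has $\nu_k(y)$ strictly between the minimum and the maximum of $\nu_k$ on $P$. Let $y'$ be a minimizer, and put $g=y+t(y-y')$ for small $t>0$. Then $g_i\le0$ wherever $y_i=0$. Since $y$ has one nonzero coordinate in each block, this forces $\varphi(g)=y$. But $\nu_k(g)>\nu_k(y)$ and $\nu_k(g)\in\nu_k(P)$, contradicting (4).

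So $\nu_k$, which is not constant on $P$, takes exactly two values on the vertices. A vertex value is a sum of one coefficient of $\nu_k$ from each block. The coefficients must therefore be constant on every block but one, and take exactly two values on that block.

Let $S_k$ be the agents of that block with the larger coefficient. On $H_{k-1}$, the functional $\nu_k$ is a positive multiple of $z\mapsto z_{S_k}$. This completes the induction. Since $\Phi(u)_{\mathcal N}=\max_aSW(a)$ is monotone in $SW$, property (M) now says that $\Phi$ is hierarchical.

**Step 3 (unequal treatment).** Let $n\ge3$ and $S=S_1$. The total $\varphi(g)_S$ depends only on $g_{\mathcal N}$ and $g_S$. Choose $i\in S$, $j\notin S$, and a third agent $l$. Put $g=e_i+e_j-e_l$.

Stability and equal treatment would give $\varphi(g)=(e_i+e_j)/2$, so $\varphi(g)_S=1/2$. If $l\in S$, however, $g$ has the same two totals as $e_j$, which forces $\varphi(g)_S=0$. If $l\notin S$, it has the same totals as $e_i$, which forces $\varphi(g)_S=1$. ∎

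### A.3 Full Proof of Propositions

#### Proof of Proposition 1

Deviating for one period at $s$ and then conforming gives the payoffs of a deviation in the problem $Q^V(s)$. A stationary SNE therefore induces an SNE of each such problem, and Lemma 1 gives (2).

Conversely, suppose $V(s)$ satisfies (2) for $Q^V(s)$ at every state. Use the contracts and votes from Lemma 1. Then $V$ solves the linear equations for the discounted payoff of this profile, so it is that payoff.

Whatever a coalition $S$ does at a state $s$, Lemma 1 bounds its current total payoff plus $\gamma\,\mathbb E[V(s')_S]$ by $V(s)_S$. Multiply the inequality for period $t$ by $\gamma^t$, take expectations, and sum. The coalition's expected discounted total is at most $V(s_0)_S$, where $s_0$ is the initial state. So no deviation is profitable.

Finally, the equality in (2) is Bellman's optimality equation for total reward. Hence the plan maximizes discounted welfare. ∎

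#### Proof of Proposition 2

**Step 1 (the rule).** The Harsanyi–Shapley value is covariant and its coordinates sum to $D(\mathcal N)=\max_aSW(a)$. It is Lipschitz and, for fixed $n$, computable by linear programming.

Moving agent $i$ into $S$ raises $D(S)$ by at least $2\min_au_i(a)$, because $S$ can keep its strategy while $i$ plays any fixed action. This gives minimal rationality. So the Harsanyi–Shapley value is a regular value rule. For three agents $i,j,l$, it is
$$\Phi_i=\tfrac13\Big(D(\mathcal N)+D(\{i\})-\tfrac12D(\{j\})-\tfrac12D(\{l\})\Big).$$

**Step 2 (the game).** Take three agents, $\gamma=3/4$, and states $(k,\omega)$ with $k\in\{1,2,3\}$ and $\omega=\pm1$. Each agent chooses $a_i\in\{0,1\}$, and everyone receives $-|a|$, where $|a|=a_1+a_2+a_3$.

If only agent $i$ plays $1$, the state moves from $(k,\omega)$ to $(i,\omega)$ when $i=k$, and to $(i,-\omega)$ otherwise. All other profiles leave the state unchanged. For $|t|\le1/2$, set
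$$V(k,\omega)=\omega t\,\big(e_k-\tfrac13(1,1,1)\big).$$

In $Q^V(k,\omega)$, welfare is $-3|a|$, so $D(\mathcal N)=0$. The zero-sum game of $\{i\}$ has payoff $|a|+\tfrac32V_i(s')$, where $s'$ is the next state. The second term has absolute value at most $1/2$. Playing $1$ is therefore weakly dominant for $i$, and playing $(0,0)$ is weakly dominant for the complement.

Hence $D(\{k\})=1+\omega t$, and $D(\{i\})=1-\omega t$ for $i\ne k$. The formula in Step 1 gives $\Phi_k=2\omega t/3$ and $\Phi_i=-\omega t/3$ for $i\neq k$. Thus $TV=V$ for every $|t|\le1/2$.

For $n>3$, add agents with one action, zero rewards, and zero values. They are null players and leave the other values unchanged.

By Theorem 1(a), the rule is not triangular. Theorem 1(b) now gives PPAD-completeness. ∎
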